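# All-or-Nothing Speed Deception Against a Trusting Homicidal Chauffeur in a Classical Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Homicidal Chauffeur game, a car with unit speed and unit turning radius tries to come within distance $l$ of a slower, agile evader. Mahapatra, Jha, Dorothy and Bopardikar asked from which initial states the evader gains by hiding its maximum speed $\bar\mu$ from a *trusting* pursuer, which plays the equilibrium feedback for the largest speed seen so far. We answer this question for an evader that may choose any heading and any speed up to $\bar\mu$, assuming
$$\sqrt{1-\bar\mu^2}+\bar\mu\arcsin\bar\mu-1<l<\min\big\{\sqrt{1-\bar\mu^2},\ \bar\mu(\pi+2\arcsin\bar\mu)\big\}.$$
The deception region is an explicit bounded pocket, cut out by two involutes and the capture circle. Outside the pocket, no motion of the evader beats the full information capture time. From every state inside it, one switch from a suitable lower speed gains more than $3$ time units, $k$ suitable switches gain more than $3k$, and an infinite sequence of arbitrarily small speed increases avoids capture forever. We also show that the known no-deception theorem for tributary regions does not extend to evaders that choose their heading freely.

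**Index Terms:** Differential games, deception, pursuit-evasion, asymmetric information

## I. Introduction

Isaacs' Homicidal Chauffeur game (HCG) sets a fast pursuer with a bounded turn rate against a slow evader that can turn instantly [1]. Its full information solution is developed in [1]–[3] and surveyed in [4]. The pursuer's equilibrium strategy depends on the evader's maximum speed, which a real pursuer has to infer. This paper studies where the evader can profit from that inference, and by how much.

Concealment of speed was studied for a turret defense game by Shishika et al. [5], and for a reach-avoid game with continuous speed ranges by Wu et al. [6]. Milzman and Maity [7] treat hidden capabilities in linear-quadratic games. Patra et al. [8] give a Dubins pursuit law that needs no speed estimate, but it requires a capture radius larger than the turning radius.

The closest work is by Mahapatra et al. [9], who introduced the HCG in which the pursuer uses the largest observed speed as its estimate. Their evader has two speeds $\mu_1>\mu_2$ and switches once. Their Theorem 3 rules out a gain in the common tributary region $\mathcal T_{\mu_1,l}\cap\mathcal T_{\mu_2,l}$, for an evader that keeps its equilibrium heading. They also give one numerical example in which a switch on a barrier prolongs the game. They leave open the exact deception region, continuous speeds, and repeated switching.

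We address these three questions under Assumptions 1 and 2 below, which cover the example in [9]. First, we find an explicit set on which one steering law is optimal for all speeds up to $\bar\mu$ at once (Theorem 1). Second, we prove that against a trusting pursuer the best gain from deception is zero on this set and infinite everywhere else (Theorem 2). Where it is infinite, a single switch from a speed close to $\bar\mu$ already gains more than $3$. Third, we show that the deception region meets $\mathcal T_{\mu_1,l}\cap\mathcal T_{\mu_2,l}$ when the two speeds are close (Proposition 1).

The involute barrier and the primary and tributary capture times used below are classical [1]–[4], and the idea of switching speed near a barrier comes from [9]. Our proofs do not rely on the classical synthesis.

## II. Preliminaries: The Game With a Known Speed Bound

### A. Problem Formulation

Let $z=(x,y)$ be the position of the evader $E$ in the frame of the pursuer $P$, which heads along $e_2=(0,1)$. Write $z^\perp=(-y,x)$ and $n(s)=(\sin s,\cos s)$. The kinematics are
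$$\dot z=u\,z^\perp-e_2+v,\qquad |u|\le1,\quad |v|\le\bar\mu<1. \tag{1}$$
In terms of the range $|z|$ and the bearing $\beta$, where $z=|z|\,n(\beta)$,
$$\tfrac{d}{dt}|z|=-\cos\beta+v\cdot n(\beta),\qquad \dot\beta=-u+\frac{\sin\beta-v\cdot n(\beta)^\perp}{|z|}. \tag{2}$$
The initial state satisfies $|z_0|>l$. The capture time $t_f\le\infty$ is the first time at which $|z|\le l$. "Axis" always means the $y$-axis.

Controls are measurable. A strategy of $P$ is a nonanticipative map from controls $v$ to controls $u$ [10]. The full information value for the speed bound $\mu$ is
$$V_\mu(z_0)=\inf_{\text{strategies}}\ \sup_{|v|\le\mu}t_f .$$
It is nondecreasing in $\mu$.

**Assumption 1.** $\sqrt{1-\bar\mu^2}+\bar\mu\arcsin\bar\mu-1<l<\sqrt{1-\bar\mu^2}$.

**Assumption 2.** $l<\bar\mu(\pi+2\arcsin\bar\mu)$.

The left inequality in Assumption 1 is Isaacs' capture condition [1], and the right one is assumed in [9]. Both persist at smaller speeds. Assumption 2 says that the primary trajectories reach their focus before the barrier ends. The speeds satisfying it form an interval with nonempty interior,
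$$I=\{\nu\in(0,\bar\mu]:\ l<\nu(2\pi-2\arccos\nu)\}.$$
The evader is not restricted to speeds in $I$. For $l=0.5$, both assumptions hold whenever $0.15\le\bar\mu\le0.86$.

**Lemma 1.** The value $V_\mu$ is unchanged if $E$ must keep $|v|\equiv\mu$. Moreover, $V_\nu(z_0)\to V_\mu(z_0)$ as $\nu\uparrow\mu$.

*Proof.* Let $\nu_j\le\mu$ and $\nu_j\to\mu$. Suppose that a strategy $\alpha_j$ captures every control with $|v|\equiv\nu_j$ by time $T$. Both claims follow if we show that $V_\mu(z_0)\le T$.

Given $|v|\le\mu$, divide time into intervals of length $1/j$. By a fixed rule, choose $v_j$ with $|v_j|\equiv\nu_j$ whose mean on each interval after the first equals the mean of $(\nu_j/\mu)v$ on the preceding interval. Then $\int_0^t(v_j-v)\to0$ uniformly on $[0,T]$. By Gronwall's inequality, the strategy $v\mapsto\alpha_j[v_j]$ ensures $\min_{[0,T]}|z|\le l+o(1)$.

The strategies form a closed subset of a product of weak\* compact balls, and $\min_{[0,T]}|z|$ is weak\* continuous in $u$. Hence these strategies have a cluster point, and it captures by time $T$. ∎

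### B. Involute Coordinates

We work in $H=\{x\ge0,\ |z|\ge l\}$ and extend sets and functions to $x<0$ by reflection. Fix $\mu\in(0,\bar\mu]$, and put $a=\arccos\mu$ and $b=2\pi-a$. Let $(r,\chi)$ be polar coordinates about the turning center $c=(1,0)$, so that $z=c+r\,n(\chi)^\perp$ with $0\le\chi<2\pi$.

For $r>\mu$, put $\rho=\sqrt{r^2-\mu^2}$. There is a unique $s\in(a,a+2\pi]$ such that
$$z=c+\mu\,n(s)^\perp-\rho\,n(s)=(\mu-\cos s)\,n(s)^\perp+(\sin s-\rho)\,n(s). \tag{3}$$
Define
$$g=g_\mu(z)=\rho-\rho_0(s),\qquad \rho_0(s)=\sin a-l+\mu(s-a).$$

**Definition 1 (Exterior and pocket).** The *exterior* is $\mathcal G_\mu=\{|z|>l,\ r>\mu,\ g\ge0\}$. The *pocket* is $\Omega_\mu=\{|z|>l\}\setminus\mathcal G_\mu$. We also write $\mathcal G^+_\mu=\{z\in H: r>\mu,\ g>0\}$.

**Definition 2 (Spiral, barrier and gate).** Let $\gamma(s)$ be the involute obtained by setting $\rho=\rho_0(s)$ in (3). The *spiral* is its part with $x\ge0$ and $|z|>l$. The points of the spiral with $s\le b$ form the *barrier*, and those with $s>b$ form the *gate*.

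We have $\gamma(a)=l\,n(a)$ and
$$\gamma'(s)=\rho_0(s)\,n(s)^\perp=-\big(\gamma(s)^\perp-e_2+\mu\,n(s)\big). \tag{4}$$
Thus the controls $u=1$, $v=\mu n(s)$ move the state along the spiral with $\dot s=-1$. The same holds on the other level curves of $g$.

**Definition 3 (Turn law).** $P$ obeys the *turn law* if $u=\operatorname{sgn}x$ when $x\ne0$, and $|u|=1$ on the negative axis.

## III. Geometric Analysis of the Pocket and Its Exterior

### A. Shape and Nesting of the Pockets

Let $A=\{z\in H: r>\mu,\ \rho>\sin a-l\}$. It contains every point of $H$ with $g\ge0$.

**Lemma 2.**

(a) On $A$ we have $s=\chi+\arccos(\mu/r)<a+2\pi$, and $s-b$ has the sign of $\beta-(\pi-a)$. Moreover,
$$g=l-\mu\chi+\int_1^r\sqrt{1-\mu^2/\xi^2}\,d\xi, \tag{5}$$
$$\dot g=(1-u)(\cos s-\mu)+\mu-v\cdot n(s). \tag{6}$$

(b) The parameters of the spiral form an interval containing $(a,b]$ in its interior, and $x>0$ except possibly at the last point. The range increases with $s$ on the barrier and decreases on the gate. Its maximum is
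$$R_\mu=|\gamma(b)|=2\sin a-l+\mu(2\pi-2a).$$

(c) In $H$, we have $g>0$ on the positive axis and on the arc $\{|z|=l,\ \beta<a\}$. All other points of $A$ with $|z|=l$ have $\beta>\pi-a$. Points of the negative axis with $g\ge0$ have $|z|>2\mu$.

(d) If $z\in\mathcal G_\mu$ and $\nu<\mu$, then $g_\nu(z)>0$. Hence $\Omega_\mu$ contains $\Omega_\nu$ and its spiral. The condition $z\in\Omega_\mu$ is open in $(z,\mu)$, and it implies $|z|\le R_\mu$.

*Proof.* (a) Fix $r$ with $\rho>\sin a-l$. On the circle of radius $r$ about $c$, both $x$ and $|z|$ increase as $\chi$ goes from $0$ to $\pi$. So the circle meets $H$ in one arc, symmetric about $\chi=\pi$. It meets the lines through the origin with directions $n(a)$ and $n(\pi-a)$ at
$$(\sin a\pm\rho)\,n(a),\qquad(\sin a\pm\rho)\,n(\pi-a). \tag{7}$$
The two minus points are not in $H$, and the first of them is the point with $s=a+2\pi$. Hence $s$ is continuous on the arc, and its formula follows from its value at $\chi=\pi$. At the plus points $d\beta/d\chi=\rho/|z|>0$, and the second of them is the point with $s=b$. This gives the sign statement.

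Evaluating the integral gives (5). Differentiating (3) gives $\nabla g=-n(s)$, and then (1) gives (6).

(b) By (4), along $\gamma$ we have $dx/ds=-\rho_0\cos s$ and $d|\gamma|^2/ds=2\rho_0(\mu-\cos s)$. On $[a,3\pi/2]$ the least value of $x$ is $1-\rho_0(\pi/2)$, which is positive by Assumption 1. On $[3\pi/2,a+2\pi]$, $x$ decreases, and it equals $1-\mu$ at $s=2\pi$. The claims follow.

(c) On the positive axis, $a<s<\pi$ and $z=\gamma(s)-g\,n(s)$. Comparing first coordinates gives $g>0$.

On $|z|=l$ we have $r^2-\mu^2=l^2-2l\sin\beta+\sin^2a$, so $z\in A$ exactly when $\sin\beta<\sin a$. On the arc $\beta<a$ we have $s<b$, so $|\gamma(s)|>l$ and $g\neq0$. By continuity from $\beta=0$, $g>0$ on this arc.

On the negative axis, $s-a>3\pi/2$ and $\rho\le|z|+\sin a$. Hence $g\le2|z|-3\pi\mu/2$.

(d) The set $A$ is given by $r^2>1+l^2-2l\sqrt{1-\mu^2}$, so it grows as $\mu$ decreases. On $A$, (5) gives $\partial g/\partial\mu=-(s-a)<0$. This proves nesting.

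Consider a limit of pairs $(z,\mu)$ with $z\in\mathcal G_\mu$. If the limit point is in $A$, it has $g\ge0$. Otherwise $\rho\to\sin a-l$, which forces $s\to a$ and $z\to l\,n(a)$. This proves openness. Finally, $\Omega_\mu$ is bounded by (5), and its boundary lies on the spiral and the capture circle. ∎

Part (d) extends the barrier separation theorem [9, Theorem 2] to the whole spiral.

### B. One Steering Law for All Speeds

A full right turn of duration $T$ takes $P$ to $p(T)=c+n(T)^\perp=2\sin(T/2)\,n(T/2)$. For $z\in\mathcal G_\mu\cup\mathcal G_\mu^+$ with $x\ge0$, put
$$f(T)=|z-p(T)|+\mu T.$$
If $r\ge1$, then $z=p(\theta)+d\,n(\theta)$, where $d=\sqrt{r^2-1}$ and $\theta=\chi-\arctan d\in[0,2\pi)$. In this case set $T_1=\theta$, so that $f(T_1)=d+\mu\theta$. If $r\le1$, set $T_1=s-a$, so that $f(T_1)=l-g$. The two choices agree at $r=1$.

- Call $z$ *primary* if $f(T_1)\le l$. Let $\tau$ be the largest root of $f=l$ in $[0,T_1]$, write $z=p(\tau)+(l-\mu\tau)\,n(\tau+\phi)$, and set $W_\mu(z)=\tau$.
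- Call $z$ *tributary* if $r\ge1$ and $f(T_1)\ge l$. Set $(\tau,\phi)=(\theta,0)$ and $W_\mu(z)=(\theta+d-l)/(1-\mu)$.

These definitions agree where both apply. Put $M_\mu=W_\mu(\gamma(b))$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\nu\in I$.

(i) For every $\mu\in(0,\nu]$, we have $V_\mu=W_\mu$ on $\mathcal G_\nu$, and the turn law attains this value. At interior points of $\mathcal G_\nu$ with $x\ne0$, the control $u=\operatorname{sgn}x$ is the only minimizer of $u\,\nabla V_\mu\cdot z^\perp$.

(ii) On $\Omega_\nu$, the value $V_\nu$ is bounded and satisfies
$$V_\nu(z)\ge M_\nu+\frac{R_\nu-|z|}{1-\nu}. \tag{8}$$

The proof uses four lemmas. Like Lemma 2, the first three need only Assumption 1.

**Lemma 3.**

(a) At a primary point, $f>l$ on $(0,\tau)$ and $0\le\phi\le a$. For $z\in\mathcal G_\mu$, the function $W=W_\mu$ is positive and jointly continuous in $(z,\mu,l)$.

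(b) On $\mathcal G_\mu^+$, $W$ is $C^1$, $\phi<a$, and $\nabla W=n(\tau+\phi)/(\cos\phi-\mu)$. Consequently
$$\nabla W\cdot(z^\perp-e_2)+\mu|\nabla W|=-1,\qquad \nabla W\cdot z^\perp=-\frac{2\sin(\tau/2)\sin(\tau/2+\phi)}{\cos\phi-\mu}. \tag{9}$$
Also, $W=0$ on the arc $\{|z|=l,\ \beta<a\}$.

(c) Along the spiral, $W(\gamma(s))-(s-a)$ is nonnegative and nondecreasing. In particular $M_\mu\ge2\pi-2a>\pi$. Moreover,
$$W(\gamma(s))-(s-a)\le M_\mu-(2\pi-2a)+\frac{4\mu a}{1-\mu}. \tag{10}$$

*Proof.* (a) Seen from $P$ after a turn of duration $T$, the fixed point $z$ lies at $z_T=c+r\,n(\chi-T)^\perp$. If $\phi(T)$ is the bearing of $z_T$, then $f'(T)=\mu-\cos\phi(T)$.

For $0\le T<T_1$, the point $z_T$ is nonzero, has $x\ge0$, and differs from $(\sin a-\rho)n(a)$. By (7), $\phi(T)$ takes the value $a$ at most once on this interval, and it is decreasing when it does. Thus $f'$ has at most one zero there, at which it changes from positive to negative.

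Since $f(0)\ge l$, the equation $f=l$ has at most one root in $(0,T_1]$, and $f>l$ on $(0,\tau)$. If $\tau<T_1$, then $f'(\tau)<0$ and $\phi<a$. If $\tau=T_1$, then $\phi=a$ for $r<1$ and $\phi=0$ otherwise. Uniqueness of the root gives joint continuity. Positivity follows from $f(0)>l$ and $\theta+d\ge|z|$.

(b) At a primary point of $\mathcal G_\mu^+$, either $\tau<T_1$, or $r>1$ and $\phi=0$. In both cases $f'(\tau)<0$, and the implicit function theorem gives the gradient. Tributary points of $\mathcal G^+_\mu$ have $r>1$ and $\nabla(\theta+d)=n(\theta)$. The two gradients agree on the common boundary, and substitution gives (9). On the stated arc, $f(0)=l$ and $f$ decreases on $[0,T_1]$, so $W=0$.

(c) For $\mu(s-a)\le l$ we have $r\le1$ and $W(\gamma(s))=s-a$. For larger $s$ we have $r>1$, and (5) with $g=0$ gives
$$d+\mu\theta-l=d-\mu\arctan d+\int_1^r\sqrt{1-\mu^2/\xi^2}\,d\xi>0.$$
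These points are therefore tributary. The tributary formula satisfies (9) wherever $r>1$, so (4) yields
$$\frac{d}{ds}W(\gamma(s))=1+\mu\big(|\nabla W|-\nabla W\cdot n(s)\big). \tag{11}$$
This lies between $1$ and $1+2\mu/(1-\mu)$. The gate has parameter length at most $2a$, which gives (10). ∎

In both cases $z=p(\tau)+m\,n(\tau+\phi)$ with $m\ge0$, so $|z|\sin(\beta-\tau/2)=m\sin(\tau/2+\phi)$. Hence
$$\operatorname{sgn}(2\beta-\tau)=\operatorname{sgn}(2\pi-\tau-2\phi)\qquad\text{whenever }m,\tau>0. \tag{12}$$

**Lemma 4.** Let $z_0\in\mathcal G_\mu$ and $|v|\le\mu$. If $P$ obeys the turn law, then the state stays in $\mathcal G_\mu$ until capture and $t_f\le W_\mu(z_0)$. Some strategy obeys the turn law against all such $v$.

*Proof.* Near the spiral, $u=1$ for $x>0$, so $\dot g\ge0$ by (6). If the spiral meets the negative axis, then $|\dot x|\ge|y|-\mu>0$ near that point by Lemma 2(c), so the time spent on the axis there has measure zero. Thus the state stays on the spiral for an initial interval, possibly empty, and has $g>0$ afterwards.

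On the initial interval, $\dot g=0$ forces $v=\mu n(s)$. Then $\dot s=-1$, and $t+W$ is nonincreasing by Lemma 3(c). Afterwards (9) gives $\dot W\le-1$ off the axis. On the positive axis the same bound holds, because $\nabla W=e_2/(1-\mu)$. The negative axis is again visited only on a null set of times. Since $W>0$ before capture, $t_f\le W(z_0)$.

For existence, treat $\beta$ in (2) as a real variable with $|\beta(0)|\le\pi$, and impose $u\in\operatorname{Sgn}\beta$, where $\operatorname{Sgn}0=[-1,1]$. This inclusion is upper semicontinuous, convex valued and one-sided Lipschitz. It has a unique forward solution, which therefore depends nonanticipatively on $v$. While $|\beta|\le\pi$, the solution obeys the turn law and stays in $\mathcal G_\mu$. By (2) and Lemma 2(c), $|\beta|$ is strictly decreasing near any instant at which it equals $\pi$, so it never exceeds $\pi$. ∎

At low speeds, $u=1$ need not minimize $u\,\nabla W\cdot z^\perp$ everywhere. We correct $W$ on the set
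$$\mathcal N=\{z\in\mathcal G_\mu^+:\ \tau+2\phi\ge2\pi\}.$$

**Lemma 5.** The set $\mathcal N$ lies in $\{r<1,\ \beta>\pi-a\}$, and it is empty if $l<\mu(2\pi-2a)$. There is a $C^1$ function $U=U_{\mu,l}$ on $\mathcal G^+_\mu$, with nonzero gradient, that equals $W$ off $\mathcal N$, is a decreasing function of $|z|$ on $\mathcal N$, and satisfies
$$\nabla U\cdot(u\,z^\perp-e_2)+\mu|\nabla U|\ge-1\qquad\text{for all }|u|\le1. \tag{13}$$

*Proof.* Off $\mathcal N$, (13) follows from (9). A point of $\mathcal N$ is primary and has $2\pi-2a<\tau\le l/\mu$, which proves the emptiness claim. It also has $\tau\ge2\beta$ by (12).

If $r>1$, then (12) applied to $z=p(\theta)+d\,n(\theta)$ gives $\tau\le\theta<2\beta$. If $r=1$, then $\tau<\theta=2\beta$. So $r<1$ on $\mathcal N$. Then $s-a>\tau>2\pi-2a$, and Lemma 2(a) gives $\beta>\pi-a$.

The function $q(\omega)=2\sin\omega+2\mu\omega-l$ has negative derivative on $(\pi-a,\pi]$. Since $r<1$, the point $z$ lies on the chord from $0$ to $p(2\beta)$, so $f(2\beta)\ge l$ reads $|z|\le q(\beta)$. The triangle inequality gives $|z|\ge|p(\tau)|-(l-\mu\tau)=q(\tau/2)$. Hence there is a unique $\omega\in[\beta,\tau/2]$ with $q(\omega)=|z|$.

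Set $U=2\omega$ on $\mathcal N$, so that $\nabla U=n(\beta)/(\cos\omega+\mu)$. On the relative boundary of $\mathcal N$ we have $\tau=2\beta=2\omega$ and $\phi=\pi-\beta$. Thus $U$ and $W$ agree there, as do their gradients. On $\mathcal N$ the left side of (13) equals $-(\cos\beta+\mu)/(\cos\omega+\mu)$. This is at least $-1$, because $\pi-a<\beta\le\omega<\pi$. ∎

The next lemma gives the evader's guarantees. Its proof constructs a stable set in the manner of Krasovskii and Subbotin [11].

**Lemma 6.** Let $0<\nu<\mu\le\bar\mu$. For all $l'>l$ close enough to $l$,
$$V_\mu\ge U_{\nu,l'}\quad\text{on }X=\mathcal G_\nu\cap\{|z|\ge l'\}.$$
If $\nu\in I$, then also $V_\mu(z)\ge M_\nu+(R_\nu-|z|)/(1-\nu)$ on $\Omega_\nu$.

*Proof.* All geometric objects refer to $(\nu,l)$, except that $U$ and $\mathcal N$ refer to $(\nu,l')$. Replacing $l$ by $l'$ adds $l'-l$ to $g$. Hence Lemma 5 applies on all of $X$, including the spiral. Define
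$$Y=\overline{\Omega_\nu}\cap\{|z|\ge l'\},\qquad w(z)=U(\gamma(b))+\kappa\,(R_\nu-|z|),$$
where $\kappa=1/(1-\nu)$ if $\nu\in I$, and $\kappa=0$ otherwise. In the first case, take $l'$ so close to $l$ that $\mathcal N$ is empty.

*Step 1: $U\le w$ on the barrier and $U\ge w$ on the gate.* Off $\mathcal N$, the computation (11) gives $\frac{d}{ds}U(\gamma(s))\ge1$. A spiral point in $\mathcal N$ lies on the gate, where the range decreases, so the derivative is nonnegative there too. This proves the barrier inequality, and the gate inequality when $\kappa=0$.

Now let $\nu\in I$. By (3), $|\gamma(s)|\ge\rho_0(s)-\sin s$, with equality at $s=b$. On the gate it follows that
$$R_\nu-|\gamma(s)|\le\sin s-\sin b-\nu(s-b)\le(1-\nu)(s-b)\le(1-\nu)\big(U(\gamma(s))-U(\gamma(b))\big).$$

*Step 2: a stable set.* Fix a strategy of $P$ and numbers $T,\eta>0$. Let $K$ be the closed set of pairs $(t,z)$ that satisfy at least one of the following:

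- (X) $z\in X$ and $(1+\eta)t+U(z)\ge T$;
- (Y) $z\in Y$ and $(1+\eta)t+w(z)\ge T$.

We claim that from any $(t,z)\in K$ with $(1+\eta)t<T$, the evader can reach $K$ at a later time $t+h$ while keeping $|z|\ge l'$. By Step 1, there are only two cases.

*Case 1: (X) holds and $z$ is not on the barrier.* Every control with $|v|\le\nu$ keeps the state in $X$ for a short time. Indeed, near the gate $\cos s>\nu$, so (6) gives $\dot g\ge0$ for every $u$. At a gate point on the axis, this applies to the smooth continuations of both $g$ and its mirror image. If $|z|=l'$, then $U(z)>0$ forces $\beta>\pi-a$ by Lemmas 2(c) and 3(b), and the range increases by (2).

Off the negative axis, the reflected function $U$ is $C^1$. There $E$ holds the constant control $\nu\nabla U(z)/|\nabla U(z)|$. By (13), $U$ falls by at most $h+o(h)$, which suffices.

On the negative axis, $U$ is given by the tributary formula with $d=|y|$. The equation $x=0$ reads $|y|\sin\theta=\cos\theta-1$, so $\sin\theta<0$. Here $E$ copies the turn of $P$ with a delay:
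$$v(t')=\nu\big(u(t'-h^2)\sin\theta,\ \cos\theta\big),\qquad t\le t'\le t+h,$$
with first component zero during the first $h^2$ time units. The delay makes this control well defined. Since $|y|>\nu$, the increments satisfy
$$|\Delta x|\le(|y|+\nu\sin\theta)h+O(h^2),\qquad\Delta y=(\nu\cos\theta-1)h+O(h^2).$$
Hence $\Delta U=(\sin\theta\,|\Delta x|+\cos\theta\,\Delta y)/(1-\nu)+o(h)\ge-h+o(h)$.

*Case 2: (Y) holds and $z$ is not on the gate.* It suffices to find a constant $v$, with $|v|\le\mu$, that keeps the state in $Y$ briefly and has initial range rate less than $1-\nu$.

- If $z\in\Omega_\nu$ and $|z|>l'$, take $v=-\mu n(\beta)$.
- If $z\in\Omega_\nu$ and $|z|=l'$, then $\cos\beta<\mu$ for $l'$ close to $l$, because $g>0$ on the compact arc $\{|z|=l,\ \cos\beta\ge\mu\}$. By (2), some radial $v$ gives a range rate in $(0,1-\nu)$.
- If $z$ is on the barrier, take $v=\mu n(s)$. Then $\dot g\le\nu-\mu<0$ by (6). By (4) and Lemma 2(b), the range rate is at most $\mu-\nu$. At the barrier point with $|z|=l'$, this rate tends to $\mu-\nu$ as $l'\downarrow l$, so it is positive.

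This proves the claim.

*Step 3: conclusion.* Take $T=U(z_0)$ with $z_0\in X$, or $T=w(z_0)$ with $z_0\in Y$. Order by extension the controls on intervals $[0,t]$ that keep $|z|\ge l'$ and end in $K$. Suppose that none of them has $(1+\eta)t\ge T$. Since $K$ is closed, every chain has an upper bound, so Zorn's lemma gives a maximal element. This contradicts Step 2.

Thus $V_\mu(z_0)\ge T/(1+\eta)$. Let $\eta\downarrow0$. For the second assertion, also let $l'\downarrow l$ and use Lemma 3(a). ∎

*Proof of Theorem 1.* (i) Lemmas 2(d) and 4 give $V_\mu\le W_\mu$ on $\mathcal G_\nu$.

Fix $z\in\mathcal G_\nu$, $\mu'\le\mu$, and $l'\in[l,|z|)$ close to $l$. We show that $z$ is not in the set $\mathcal N$ for $(\mu',l')$. By Lemma 5 we may assume $r<1$. Then $z$ is primary for $(\nu,l)$, with
$$\tau+2\phi\le l/\nu+2\arccos\nu<2\pi.$$
So $W_\nu(z)<2\beta$ by (12). Lowering the speed and raising the radius can only make the first root of $f=l$ earlier. Hence $\tau<2\beta$ also holds for $(\mu',l')$, and $z\notin\mathcal N$.

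For $\mu'<\mu$, Lemma 6 now bounds $V_\mu(z)$ below by $W(z)$ computed for $(\mu',l')$. Letting $(\mu',l')\to(\mu,l)$ gives $V_\mu(z)\ge W_\mu(z)$. At interior points with $x>0$ we have $\tau>0$ and $z\notin\mathcal N$, so $\nabla W_\mu\cdot z^\perp<0$ by (9). The minimizer is therefore unique.

(ii) Apply Lemma 6 to the speeds $\nu'<\nu$ and let $\nu'\uparrow\nu$. With Lemmas 2(d) and 3(a), this gives (8). For boundedness, let $P$ drive straight. Then $\dot y\le\nu-1$, so within time $2R_\nu/(1-\nu)$ the evader is captured or the state reaches the spiral. From there Lemma 4 and (10) apply. ∎

## IV. The Asymmetric Information Game With Continuous Evader Speeds

Now $P$ does not know $\bar\mu$. As in [9], it uses the estimate
$$\hat\mu(t)=\operatorname*{ess\,sup}_{[0,t]}|v|,$$
and $E$ knows the strategy of $P$. The evader may use any control with $|v|\le\bar\mu$.

**Definition 4 (Trusting pursuer).** A strategy is *trusting* if every play satisfies both of the following.

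- (T1) The turn law holds at almost every time at which $z(t)\in\mathcal G_\nu$ for some $\nu\in I$ with $\nu\ge\hat\mu(t)$.
- (T2) While $\hat\mu$ has a constant value $\nu\in I$, the state does not enter $\Omega_\nu$ through its barrier.

These properties describe the pursuer of [9], which applies the equilibrium feedback for the speed $\hat\mu(t)>0$. By Theorem 1(i), that feedback is the one in (T1), with the usual convention of a full turn on the spiral and on the negative axis. Property (T2) is forced by optimality: $V_\nu\le M_\nu$ on the barrier and $V_\nu\ge M_\nu$ in the pocket, so a crossing would increase $t+V_\nu$. Nothing is assumed at other states. In particular, the result does not depend on how the equivocal curve is handled.

**Remark 1.** Trusting strategies exist. For example, run the inclusion from Lemma 4 everywhere, and reset $\beta$ modulo $2\pi$ into $[-\pi,\pi]$ at multiples of a small time step. By (2), this departs from the turn law only within one step after crossing the negative axis at range at most $\hat\mu$. By Lemma 2(c) and compactness, (T1) and (T2) do not apply at such states if the step is small.

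**Definition 5 (Advantageous deception).** Against a given strategy, a control of $E$ is *advantageous* if $t_f>V_{\bar\mu}(z_0)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $P$ use any trusting strategy. An advantageous control exists if and only if $z_0\in\Omega_{\bar\mu}$. More precisely:

(i) If $z_0\notin\Omega_{\bar\mu}$ and $0<\mu\le\bar\mu$, then every control with $|v|\le\mu$ has $t_f\le V_\mu(z_0)$.

(ii) Let $\nu_0<\dots<\nu_k$ lie in $I$, with $k\ge1$ and $z_0\in\Omega_{\nu_0}$. Using only these speeds, in increasing order, $E$ can achieve
$$t_f>V_{\nu_0}(z_0)+3.03\,k.$$

(iii) Let $\nu_0<\nu_1<\cdots$ be an infinite sequence in $I$, with $z_0\in\Omega_{\nu_0}$. Using only these speeds, in increasing order, $E$ can achieve $t_f=\infty$.

(iv) If $z_0\in\Omega_{\bar\mu}$, then every $\nu_0<\bar\mu$ close enough to $\bar\mu$ is allowed in (ii) and (iii), and (ii) then gives $t_f>V_{\bar\mu}(z_0)+3k$.

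The idea is that a trusting pursuer leaves no margin. Once the state is on the spiral, $E$ can make it slide to a grazing capture. Any increase of speed just before that capture puts the state back inside a pocket. Two lemmas make this precise.

**Lemma 7.** Let $P$ be trusting, $\nu\in I$, and $z(t_0)\in\mathcal G_\nu$. From $t_0$ until capture, and as long as $\hat\mu\le\nu$, the state stays in $\mathcal G_\nu$ and $P$ obeys the turn law.

*Proof.* Suppose that the state enters $\Omega_\nu$. It cannot enter through the gate, because $\dot g\ge0$ near the gate for all $u$ and all $|v|\le\nu$. So it enters through the barrier.

If $\hat\mu=\nu$ just after the entry, this contradicts (T2). Otherwise $\hat\mu\le\nu'$ for a short time, for some $\nu'\in I$ with $\nu'<\nu$. By Lemma 2(d), $\mathcal G_{\nu'}$ is a neighborhood of the entry point. Then (T1) gives $u=1$ and $\dot g\ge0$, again a contradiction. Hence the state stays in $\mathcal G_\nu$, where (T1) applies. ∎

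**Lemma 8.** Let $P$ be trusting, and let $\nu<\nu'$ lie in $I$. Suppose that a play has reached $z(t_0)\in\Omega_\nu$ without capture and with $\hat\mu(t_0)\le\nu$. Then $E$ can continue at the constant speed $\nu$, without capture, up to a time $t'\ge t_0$ at which $z(t')\in\Omega_{\nu'}$ and
$$t'+V_{\nu'}(z(t'))>t_0+V_\nu(z(t_0))+3.03 .$$

*Proof.* Here $a$, $\gamma$ and $W$ refer to the speed $\nu$. Let $S$ be the supremum of $t'+V_{\nu'}(z(t'))$ over all continuations with $|v|\equiv\nu$ and all $t'\in[t_0,t_f)$ with $z(t')\in\Omega_{\nu'}$. We may assume $S<\infty$. We will show that every such continuation satisfies
$$t_f\le S-3.04. \tag{14}$$
Lemma 1, applied to the strategy of $P$ from time $t_0$ on, then gives $t_0+V_\nu(z(t_0))\le S-3.04$, which proves the lemma.

Suppose first that the state stays in $\Omega_\nu$ on $[t_0,t_f)$. By (8), $t'+M_\nu\le S$ for every $t'$ in this interval. Since $M_\nu>\pi$, (14) follows.

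Otherwise the state reaches a spiral point $\gamma(s)$ at a time $t_1<t_f$. By Lemmas 7 and 4,
$$t_f\le t_1+W(\gamma(s)). \tag{15}$$
To bound $S$ from below, replace the control after $t_1$ by $v(t)=\nu\,n(s-(t-t_1))$. Suppose that $\gamma(s)$ has $x>0$. By Lemma 7, (4) and Lemma 2(b), the state follows the spiral. For small $\varepsilon>0$, it reaches $\gamma(a+\varepsilon)$ uncaptured at time $t_1+s-a-\varepsilon$.

If $\gamma(s)$ is on the negative axis, $E$ first moves at speed $\nu$ for an arbitrarily short time. Under the turn law $|x|$ increases near this point, because $|y|>\nu$, so the state leaves the axis. Then $E$ follows the level curve of $g$ through the new state in the same way. This curve initially moves away from the axis and is uniformly close to the spiral. Up to reflection, the arrival time and state are therefore arbitrarily close to those above.

For every $\nu''\in(\nu,\nu')$, the open set $\Omega_{\nu''}\subset\Omega_{\nu'}$ contains $\gamma(a+\varepsilon)$, and $V_{\nu'}\ge V_{\nu''}$. Apply (8) at the speed $\nu''$, and then let $\nu''\downarrow\nu$ and $\varepsilon\downarrow0$. This gives
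$$S\ge t_1+(s-a)+M_\nu+\frac{R_\nu-l}{1-\nu}. \tag{16}$$
Since $l<\sin a$, we have $R_\nu-l>\nu(2\pi-2a)$. Combining (10), (15) and (16),
$$S-t_f\ge2\pi-2a+\frac{R_\nu-l-4\nu a}{1-\nu}>\frac{2\pi-2a-4\nu a}{1-\nu}.$$
Finally, $a\le\pi/2-\nu$ gives
$$2\pi-2a-4\nu a-3.04(1-\nu)\ge0.1-1.25\,\nu+4\nu^2>0,$$
because the quadratic has discriminant $1.5625-1.6<0$. This proves (14). ∎

*Proof of Theorem 2.* (i) By Lemma 7 with $\nu=\bar\mu$, the pursuer obeys the turn law throughout. Lemma 4 and Theorem 1(i) give $t_f\le W_\mu(z_0)=V_\mu(z_0)$.

(ii) Apply Lemma 8 repeatedly. This yields times $0=t_0\le t_1\le\cdots$ and a control with speed $\nu_{j-1}$ on $[t_{j-1},t_j)$. No capture occurs by time $t_j$, we have $z(t_j)\in\Omega_{\nu_j}$, and
$$t_j+V_{\nu_j}(z(t_j))>V_{\nu_0}(z_0)+3.03\,j\qquad(j\ge1). \tag{17}$$
By Lemma 1, some continuation from $t_k$ at the constant speed $\nu_k$ achieves the stated bound.

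(iii) By Theorem 1(ii), $V_{\bar\mu}$ is bounded on $\Omega_{\bar\mu}$ by some constant $C$. Then (17) gives $t_j>3j-C$, so $t_j\to\infty$. The control is thus defined for all time and is never captured.

(iv) By Lemmas 1 and 2(d), every $\nu_0$ close to $\bar\mu$ satisfies $\nu_0\in I$, $z_0\in\Omega_{\nu_0}$ and $V_{\nu_0}(z_0)>V_{\bar\mu}(z_0)-0.03$. ∎

**Remark 2.** Take $k=1$ and $\mu_1=\bar\mu$, which gives two speeds and one switch as in [9], with the heading left free. Deception is then advantageous for some lower speed $\mu_2$ exactly when $z_0\in\Omega_{\mu_1}$. The gain stays above $3$ as $\mu_2\uparrow\mu_1$. The numerical example in [9] has $l=0.5$, $\mu_1=0.3$ and $z_0=(2.152,-0.214)$. There $g_{\mu_1}(z_0)\approx-0.33$, so with continuous speeds the evader can avoid capture forever.

**Remark 3.** Linear growth in $k$ is the correct order. Let $C$ bound $V_{\bar\mu}$ on $\Omega_{\bar\mu}$ and its spiral. Suppose that a trusting pursuer also attains $V_{\hat\mu}$ from the start of each stage on which its estimate is constant. A stage that starts in $\Omega_{\bar\mu}$ then lasts at most $C$, and at most $C$ remains once the state leaves $\Omega_{\bar\mu}$. So from $z_0\in\Omega_{\bar\mu}$, $k$ switches give $t_f\le(k+1)C$.

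Our last result compares the pocket with the region in [9, Theorem 3]. There, $\mathcal T_{\mu,l}$ denotes the states from which equilibrium play is a full turn followed by a straight chase.

**Proposition 1.** Let Assumptions 1 and 2 hold, and put $\mu_1=\bar\mu$. There is a nonempty open set $O\subset\Omega_{\mu_1}$ on which $V_\mu=(\theta+d-l)/(1-\mu)$ for all $\mu\le\mu_1$ close enough to $\mu_1$. Hence, for $z_0\in O$ and $\mu_2<\mu_1$ close enough to $\mu_1$, we have $z_0\in\mathcal T_{\mu_1,l}\cap\mathcal T_{\mu_2,l}$, and yet one switch from $\mu_2$ to $\mu_1$ gains more than $3$ against any trusting pursuer.

*Proof.* Choose a point $z^*$ with $x>0$ on the gate for $\mu_1$. By Assumption 2 and the proof of Lemma 3(c), it has $r>1$ and $d+\mu_1\theta>l$. On a small closed ball about $z^*$, and for $\mu$ near $\mu_1$, these inequalities persist. On this ball we also have $\cos s>\mu$ and
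$$s-\theta=\arccos(\mu/r)+\arctan d\in(0,\pi).$$
The function $F=(\theta+d-l)/(1-\mu)$ satisfies
$$(1-\mu)(\dot F+1)=(1-u)(1-\cos\theta)-\big(\mu-v\cdot n(\theta)\big).$$

If $P$ uses $u=1-\tfrac12(\mu-v\cdot n(\theta))$, then $\dot F\le-1$, and by (6),
$$\dot g=\tfrac12\big(\mu-v\cdot n(\theta)\big)(\cos s-\mu)+\big(\mu-v\cdot n(s)\big).$$
Both terms are nonnegative and cannot vanish together, so $\dot g$ has a uniform positive lower bound. If instead $E$ uses $v=\mu n(\theta)$, sampled at short intervals, then for every $u$ we have $\dot F\ge-1-o(1)$, and again $\dot g$ has a uniform positive lower bound.

Now start in a sufficiently small open ball about $z^*$, with $\mu$ close to $\mu_1$. In both cases the state reaches $\mathcal G_\mu$ before leaving the larger ball, and there $V_\mu=F$ by Theorem 1. Hence $V_\mu=F$ on the small ball. Let $O$ be its intersection with $\Omega_{\mu_1}$, and apply Theorem 2(iv). ∎

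Thus the restriction to the equilibrium heading in [9, Theorem 3] cannot be dropped.

## V. Conclusion and Future Directions

Under Assumptions 1 and 2, an evader with free heading and continuous speeds can deceive a trusting pursuer exactly from the pocket $\Omega_{\bar\mu}$. Outside the pocket, the pursuer needs no knowledge of the speed. Inside it, an arbitrarily small speed reserve yields more than $3$ time units per switch, and permanent evasion with unlimited switches.

Three problems remain open. The first is the exact region for a fixed pair of speeds, where Theorem 2 gives only an outer bound and a lower bound on the capture time. The second is the range of slow evaders excluded by Assumption 2. The third is the least loss achievable by a pursuer that adds a safety margin to its estimate. The evasion results above do not apply to such a pursuer.
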